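# A Short Proof That a Single Variable of a Most Probable Explanation Is Hard to Compute

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the most probable explanation in a Bayesian network is too expensive to compute, one might settle for the value of just one of its variables, and let the algorithm choose and name that variable. Kwisthout showed that, unless P = NP, even this cannot be done in polynomial time, already for networks with three values per variable and indegree at most six. In this paper we give a simpler proof: each answer of the algorithm is added to the evidence, and the evidence keeps a positive probability until all variables are observed. The proof needs no special gadget and computes no probabilities, and it holds for binary variables and indegree at most two.

## 1 Introduction

The *most probable explanation* (MPE) problem asks for a most likely joint value assignment to the unobserved variables of a Bayesian network, given the values of all other variables [8]. The problem is NP-hard [10]. Instead of approximating the optimal probability, one may try to recover part of an optimal assignment; this is known as *structure approximation* [4]. Kwisthout [5] studied this notion for MPE, and later for the more general MAP problem [6]. The main theorem of [5] states that, unless P = NP, no polynomial-time algorithm can name even one variable, of its own choosing, together with its value in the most probable explanation.

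The proof in [5], the only one we know of, handles the algorithm's freedom of choice by making *every* variable reveal whether a given formula is satisfiable. To this end it adds a third truth value, couples consecutive clauses, and introduces an exponentially small parameter. It then compares the probabilities of three kinds of assignments.

We show that all of these steps can be dropped. A variable that has been added to the evidence cannot be chosen again, so repeated calls force the algorithm to go through all variables. The order in which it does so is irrelevant.

The ingredients of this argument are known. Fixing a variable and repeating is the usual self-reduction of satisfiability, and Sheldon and Young [9, Section 1.1] note that it makes even one variable of a satisfying assignment hard to find. Kwisthout [5, Section 3.1] himself uses repeated calls for the easier case in which the *caller* designates the variable. The network we use is the standard simulation of a Boolean formula, as in Park and Darwiche [7], which goes back to Cooper [1]. Our contribution is the observation that these ingredients already prove the full theorem, with better bounds on cardinality and indegree.

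Section 2 fixes the definitions, and Subsection 3.1 contains the entire proof. Subsection 3.2 is a supplement that recovers two by-products of the original construction: a reduction with a single call, and a lower bound for ordered variables. We conclude in Section 4.

## 2 Preliminaries

In this section we define MPE and the kind of approximation at issue. From complexity theory we need only the NP-completeness of satisfiability [3].

### 2.1 Bayesian networks and MPE

A Bayesian network $\mathcal{B}$ consists of a directed acyclic graph on a set $\mathbf{V}$ of finite-valued variables and, for each variable $X$ with parents $\pi(X)$, a table of rational probabilities $\Pr(X \mid \pi(X))$. Its joint distribution is $\Pr(\mathbf{V}) = \prod_{X \in \mathbf{V}} \Pr(X \mid \pi(X))$. Bold upper case letters denote sets of variables, and bold lower case letters denote joint value assignments.

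MPE
**Instance:** A Bayesian network $\mathcal{B}$ and evidence $\mathbf{e}$ for a set $\mathbf{E} \subsetneq \mathbf{V}$, with the promise that $\Pr(\mathbf{e}) > 0$.
**Output:** An assignment $\mathbf{m}$ to $\mathbf{M} = \mathbf{V} \setminus \mathbf{E}$ that maximizes $\Pr(\mathbf{m}, \mathbf{e})$.

Assignments to $\mathbf{M}$ are called *explanations*, and the maximizing ones *most probable*. The promise only strengthens our lower bounds, since algorithms need not recognize impossible evidence.

### 2.2 Structure approximation

**Definition 1.** *A* single-variable algorithm *returns, for each MPE instance, a variable $X \in \mathbf{M}$ and a value $x$ such that $X = x$ in some most probable explanation.*

As in [5, footnote 4], the algorithm may choose the variable but must say which one it chose. In case of a tie any most probable explanation will do, and different calls need not break ties consistently.

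We may assume that a polynomial-time algorithm of this kind returns *some* unobserved variable and *some* value for it even when $\Pr(\mathbf{e}) = 0$: stop it at its time bound, and replace a missing or malformed answer by an arbitrary well-formed one.

## 3 Structure approximation of MPE

### 3.1 Computational complexity

The following is Theorem 1 of [5], with two values in place of three and indegree two in place of six.

**Theorem 1.** *Unless* P = NP, *there is no polynomial-time single-variable algorithm, even for networks with binary variables and indegree at most two.*

We reduce from the following NP-complete problem.

SATISFIABILITY
**Instance:** A Boolean formula $\phi$ in variables $u_1, \ldots, u_n$, built with $\neg$ and the binary connectives $\wedge$ and $\vee$.
**Question:** Is $\phi$ true under some truth assignment?

Let $\mathcal{B}_\phi$ be $\phi$ read as a network. Each $u_i$ is a root, uniformly distributed over $\{\text{TRUE}, \text{FALSE}\}$. Each occurrence of a connective is a node that has its operands as parents and takes, with probability 1, the truth value computed from them. The node for the whole formula is denoted $V_\phi$. All nodes are binary and have at most two parents. An assignment to all nodes has positive probability exactly if it evaluates every connective correctly.

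*Proof (of Theorem 1).* Let $A$ be a polynomial-time single-variable algorithm for such networks. Given $\phi$, start with the network $\mathcal{B}_\phi$ and the evidence $V_\phi = \text{TRUE}$. As long as some node is unobserved, call $A$ and add its answer $X = x$ to the evidence. Finally, accept if and only if the values of the roots satisfy $\phi$. This takes at most one call per node, and it never accepts an unsatisfiable formula.

If $\phi$ is satisfiable, the initial evidence has positive probability. Each call preserves this property: if $\Pr(\mathbf{e}) > 0$, then $X = x$ holds in a most probable explanation $\mathbf{m}$, and so

$$\Pr(X = x, \mathbf{e}) \;\geq\; \Pr(\mathbf{m}, \mathbf{e}) \;>\; 0.$$

The final evidence therefore evaluates every connective correctly. As it includes $V_\phi = \text{TRUE}$, the values of the roots satisfy $\phi$, and we accept. We have decided SATISFIABILITY in polynomial time, so P = NP. ∎

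If exactly three values per variable are wanted, give each node an extra value of probability zero. The indegree cannot be lowered further (if P ≠ NP), since a network of indegree one is a forest, where MPE is solvable in polynomial time [8].

### 3.2 A single call and ordered variables

The construction in [5] gives two things beyond the statement of its main theorem: it calls the algorithm only once, and it yields a lower bound for ordered variables. Both can also be obtained from $\mathcal{B}_\phi$. Here we borrow the extra value # from [5], but control it with a single switch.

**Proposition 1.** *From $\phi$ one can construct in polynomial time an MPE instance with values* TRUE, FALSE *and #, indegree at most two, and one evidence node, such that the following holds. If $\phi$ is unsatisfiable, the only most probable explanation is the assignment $\mathbf{m}_\#$ that sets all of $\mathbf{M}$ to #. If $\phi$ is satisfiable, no most probable explanation contains #. Hence one call to a single-variable algorithm decides whether $\phi$ is satisfiable.*

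*Proof.* Add to $\mathcal{B}_\phi$ a new root $S$ as the parent of $u_1, \ldots, u_n$. Let $S$ be # with probability $\delta = 2^{-(n+1)}$, and TRUE otherwise. Every node of $\mathcal{B}_\phi$ now takes the value # if one of its parents does, and behaves as before otherwise. Add a child $E$ of $V_\phi$ that is FALSE if $V_\phi$ is FALSE and TRUE otherwise, and observe $E = \text{TRUE}$.

The only possible explanation with $S = \#$ is $\mathbf{m}_\#$, and $\Pr(\mathbf{m}_\#, \mathbf{e}) = \delta$. The possible explanations with $S = \text{TRUE}$ contain no # and correspond to the satisfying assignments of $\phi$. Each of them has $\Pr(\mathbf{m}, \mathbf{e}) = (1-\delta)2^{-n} > \delta$. ∎

Now let all variables have the ordered values $1 < \cdots < c$. The *lattice distance* of [5] between two explanations is then

$$d_L(\mathbf{m}, \mathbf{m}') = \sum_{X \in \mathbf{M}} |\mathbf{m}(X) - \mathbf{m}'(X)|.$$

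We obtain a lower bound by padding with copies of one variable, a device familiar from [2, 9].

**Corollary 1.** *Fix $c \geq 3$ and $\epsilon > 0$. Unless* P = NP, *no polynomial-time algorithm finds, for every MPE instance with $c$ ordered values per variable and indegree at most two, an explanation within lattice distance $h = \left(\frac{c-1}{2} - \epsilon\right)|\mathbf{M}|$ of a most probable one.*

*Proof.* Take the instance of Proposition 1, and let $K$ be its number of unobserved variables. Identify #, FALSE and TRUE with $1$, $2$ and $c$, respectively. Any other values get probability zero, and the table rows conditioned on them are arbitrary. Add $N = \lceil c/\epsilon \rceil K$ unobserved children of $S$ that copy its value. Then $|\mathbf{M}| = N + K$, and

$$2h = (c-1)N + (c-1)K - 2\epsilon(N+K) < (c-1)N.$$

Let $\mathbf{a}$ be within distance $h$ of a most probable explanation $\mathbf{m}$, and let $\mathbf{m}_\#$ again set all of $\mathbf{M}$ to #. If $\phi$ is unsatisfiable, then $\mathbf{m} = \mathbf{m}_\#$, so $d_L(\mathbf{a}, \mathbf{m}_\#) \leq h$. If $\phi$ is satisfiable, then all copies are TRUE in $\mathbf{m}$. Hence $d_L(\mathbf{m}, \mathbf{m}_\#) \geq (c-1)N > 2h$, and the triangle inequality gives $d_L(\mathbf{a}, \mathbf{m}_\#) > h$. Thus $\mathbf{a}$ tells us whether $\phi$ is satisfiable. ∎

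With $\epsilon = 1$ this implies Theorem 2 of [5], which excludes distance $|\mathbf{M}| - 1$ for $c \geq 5$. As noted there, choosing a middle value for every variable guarantees distance at most $\lfloor c/2 \rfloor |\mathbf{M}|$. For odd $c$, the constant $\frac{c-1}{2}$ is therefore best possible.

## 4 Conclusion

In this paper we gave a short proof that, unless P = NP, no polynomial-time algorithm can name a variable together with its value in a most probable explanation, even in binary networks of indegree two. The reason is that an answer can be added to the evidence without changing the network.

The proof of Theorem 1 uses optimality only to conclude that $\Pr(X = x, \mathbf{e}) > 0$. So, under the same assumption and for the same networks, no polynomial-time algorithm can even name an unobserved variable together with a value that is *possible* given the evidence. All our results concern worst-case guarantees of deterministic algorithms; we do not address the question about expected Hamming distance raised in [5].
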